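# An Area Law for the Decision Surfaces of Local Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a Gaussian kernel machine built on $n$ random examples in $\mathbb R^d$ has a decision surface of Gaussian area $O(n^{1/d}\log^7 n)$. The bound holds simultaneously for all coefficients, biases and widths, its constant does not depend on $d$, and it is optimal up to the logarithm. We also prove a noise stability bound for all radial kernels that are positive definite in every dimension, even if each example has its own kernel. These results give lower bounds on the classification error for each individual target and every training algorithm, with no assumption on norms or margins. They establish a quantitative form of the curse of dimensionality conjectured by Bengio, Delalleau and Le Roux. In particular, at fixed dimension and accuracy, and for bounded input densities on a cube, the best Gaussian kernel machine saves at most a polylogarithmic factor in examples over a histogram.

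## 1 Introduction

Given training inputs $D=\{x_1,\dots,x_n\}\subset\mathbb R^d$, a kernel classifier predicts the sign of

$$f(x)=b+\sum_{i=1}^n\alpha_iK_i(x,x_i).\tag{1}$$

We write $\mathcal G(D)$ for the set of such functions in which all the $K_i$ equal one Gaussian kernel $e^{-|u-v|^2/\sigma^2}$, with $b$, $\alpha$ and $\sigma$ arbitrary. We write $\mathcal R(D)$ for the larger set in which

$$K_i(u,v)=\int_{[0,\infty)}e^{-t|u-v|^2}\,d\nu_i(t)\tag{2}$$

for arbitrary finite positive measures $\nu_i$. These are exactly the continuous radial kernels that are positive definite in every dimension (Schoenberg, 1938). They include the Laplace, Matérn and inverse multiquadric kernels.

Bengio, Delalleau and Le Roux (2005), cited below as BDL, argued that such machines need about one example for each variation of the target, even when the target has a short description. Their Conjecture 8.2 says that if a good classifier cannot be assembled from $N$ simple local pieces, then the number of examples must grow linearly with $N$. They also asked for results showing how the generalization error degrades with the dimension.

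The obstacle is cancellation. Large coefficients of opposite signs make eq. 1 highly non-local, and its sign can oscillate where its value is tiny. Counting parameters shows that most targets are hard, but says nothing about a given one.

Our arguments rest on two observations. First, because the centers are spread out, the terms of eq. 1 cannot cancel in all their low-order derivatives at once. Second, where the kernels are narrow, a few examples dominate the sum, and their identity changes rarely. Together these facts limit the number of zeros of $f$ along a random curve.

## 2 Earlier Forms of the Curse of Dimensionality

### 2.1 Zeros Along a Line

BDL deduced from Schmitt (2002) that a line crosses the decision surface of $f\in\mathcal G(D)$ at most $2n$ times. Binyamini et al. (2026) give linear bounds for multiquadrics and inverse multiquadrics, and polynomial bounds for other families. For arbitrary centers the order $n$ cannot be improved, so such bounds cannot show that $m$ crossings require more than about $m$ examples. BDL's exponential bound for parity concerns the exact representation of one function.

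### 2.2 Norms, Squared Error and Exact Representation

Bernstein inequalities for networks with separated centers (Mhaskar, 2004; Ward, 2012) control $L^p$ norms of derivatives, but not signs. Ghorbani et al. (2021) and Donhauser, Wu and Yang (2021) show that rotationally invariant kernels learn only low-degree polynomials in squared error when $n$ is polynomial in $d$. Sign-rank bounds apply to exact representation of a whole class (Ben-David, Eiron and Simon, 2002; see Barzilai, 2026, for a recent use).

Kamath, Montasser and Srebro (2020) treat approximation by arbitrary kernels in squared error. They point out that extending their approach to classification error would settle an old question in circuit complexity. We avoid that difficulty by using the analytic form of eq. 2.

## 3 Summary of the Results

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Throughout, $n\ge d\ge2$, and the $x_i$ are drawn independently from a distribution $\mu$ with

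$$\mu\le A^d\gamma\quad\text{for some }A\ge1.\tag{3}$$

This covers $\gamma$, the uniform distribution on $[-1,1]^d$ (with $A=3$), and every bounded density with bounded support. The letter $C$ denotes absolute constants and $C_A$ denotes constants depending only on $A$. Both may change from line to line.

For independent $Z,V\sim\gamma$, consider the ellipse

$$z(\theta)=Z\cos\theta+V\sin\theta,$$

as Kane (2011) did for polynomial threshold functions. It is stationary: $(z(\theta),z'(\theta))$ has the law of $(Z,V)$ for every $\theta$. Let $\mathrm{cr}(f)$ be the expected number of sign changes of $f(z(\theta))$ in one period. For a regular decision surface, this is $2\sqrt{2\pi}$ times its Gaussian area. By stationarity, the **noise sensitivity** satisfies

$$\mathrm{NS}_\theta(f):=P[\operatorname{sign}f(Z)\ne\operatorname{sign}f(z(\theta))]\le\frac{\theta}{2\pi}\,\mathrm{cr}(f).\tag{4}$$

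We prove the following.

- *The expectation of $\sup_{f\in\mathcal G(D)}\mathrm{cr}(f)$ lies between $\frac23n^{1/d}$ and $C_An^{1/d}\log^7n$* (Theorem 4.4).
- *For $d\ge3$, the expectation of $\sup_{f\in\mathcal R(D)}\mathrm{NS}_\theta(f)$ is at most $C_A\theta^c\,n^{1/d}\log n$, where $c>0$ is absolute* (Theorem 5.4).
- *To improve by a fixed amount on the best classifier that is constant on $N$ grid cells, a Gaussian machine needs $N/\mathrm{polylog}\,N$ examples in fixed dimension* (Corollary 6.1). This holds for every target, with or without label noise.
- *On $m$ parallel stripes, every Gaussian machine is close to chance unless $n^{1/d}\log^7n$ is at least of order $m$* (Example 6.4). About $m$ freely placed Gaussians would suffice.

## 4 Maximum Number of Variations of a Gaussian Machine

### 4.1 Three Classical Tools

**Small values of polynomials.** For a homogeneous polynomial $p=\sum p_\beta v^\beta$, let $\|p\|_F^2=\sum\beta!\,p_\beta^2$. The corresponding inner product is $\langle p,q\rangle_F=p(\nabla)q(0)$. If $p$ has degree at most $m$ and degree-$m$ part $p_m\neq0$, the Hermite expansion gives $\|p\|_{L^2(\gamma)}\ge\|p_m\|_F$. Carbery and Wright (2001) prove $P[|p(V)|\le\epsilon^m\|p\|_{L^2(\gamma)}]\le Cm\epsilon$. Hence

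$$P\big[|p(V)|\le\epsilon^m\|p_m\|_F\big]\le Cm\epsilon,\tag{5}$$

and $\log^+(\|p_m\|_F/|p(V)|)$ has $L^2$ norm at most $Cm\log(2m)$.

**Jensen's formula.** If $G\not\equiv0$ is entire and $M(\rho)=\max_{|\theta|\le\rho}|G(\theta)|$, then

$$\#\{|\theta|\le\rho:G(\theta)=0\}\le\log_2\frac{M(5\rho)}{M(\rho)}.\tag{6}$$

To see this, apply Jensen's formula on a disc of radius $4\rho$ around a point attaining $M(\rho)$. The use of complex growth to bound the area of a zero set goes back to Donnelly and Fefferman (1988).

**A crude bound.** If the successive Wronskians of $g_1,\dots,g_m$ have no zero on an interval, a nonzero linear combination has fewer than $m$ zeros there (Pólya, 1922). On an ellipse, each term of $f\in\mathcal G(D)$ is a multiple of the exponential of a trigonometric polynomial of degree at most two. Choose a basis among these exponentials. Its $j$-th Wronskian is a positive function times a nonzero trigonometric polynomial of degree at most $j^2$. Therefore

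$$f\text{ changes sign at most }Cn^4\text{ times on any ellipse.}\tag{7}$$

Binyamini et al. (2026) use Wronskians in the same way. We need eq. 7 only to discard rare events.

### 4.2 Geometry of the Dominant Example

Until Theorem 4.4 the centers are deterministic. We fix $Q\ge\max(n,d,10)$, put $\ell=\log Q$, and assume:

**(H)** $1/Q\le\delta\le R\le Q$; all $|x_i|\le R$; all $|x_i-x_j|\ge1/Q$ for $i\neq j$; and every closed ball of radius $\delta$ contains at most $L$ centers.

Fix a nonconstant $f\in\mathcal G(D)$ and discard the centers with $\alpha_i=0$. Put

$$\lambda=2/\sigma^2,\qquad h_i(z)=\log|\alpha_i|-\lambda|x_i|^2/2+\lambda x_i\cdot z,\qquad e_{ij}=\frac{x_i-x_j}{|x_i-x_j|}.$$

The largest Gaussian term at $z$ has the index $*=*(z)$ that maximizes $h_i(z)$. For $j\ne*$, the distance from $z$ to the hyperplane $h_j=h_*$ is

$$w_j(z)=\frac{h_*(z)-h_j(z)}{\lambda|x_j-x_*|}.$$

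Let $w(z)=\min_jw_j(z)$ and $J_s(z)=\max\{|x_j-x_*|:w_j(z)\le s\}$. An empty minimum is $\infty$ and an empty maximum is $0$.

The second estimate below is akin to Nazarov's bound on the Gaussian area of a polytope (see Klivans, O'Donnell and Servedio, 2008).

**Lemma 4.1.** *For all $s>0$, $\;EJ_s(Z)\le CsR\sqrt\ell$ and $P[w(Z)\le s]\le CsL\sqrt\ell\,R/\delta$.*

*Proof.* Let $\varphi=\max_ih_i/\lambda$. The quantity $\varphi(z+2sV)-\varphi(z)-2sV\cdot x_*$ is nonnegative. If $w_j(z)\le s$, it is at least $s|x_j-x_*|(2V\cdot e_{j*}-1)$. Averaging gives

$$s\,EJ_s(Z)\le C\,E[\varphi(Z+2sV)-\varphi(Z)].$$

The vector $Z+2sV$ has the law of $\sqrt{1+4s^2}\,Z$. The last expectation is therefore at most $2s^2E\max_ix_i\cdot Z\le Cs^2R\sqrt\ell$, which proves the first claim.

For the second, let $\omega(t)=t-t^2/(2\delta)$ on $[0,\delta]$ and $\omega(t)=\delta/2$ beyond. Define

$$\Phi(x)=\sum_j\omega(|x-x_j|)+\frac{L|x|^2}{2\delta}.$$

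Each function $\omega(|x-x_j|)+|x|^2/(2\delta)$ is convex, and near any point at most $L$ terms of the sum are nonconstant. So $\Phi$ is convex. Near $x_i$ it equals $|x-x_i|$ plus a $C^1$ function, whose gradient $\eta_i$ at $x_i$ has norm at most $2LR/\delta$. Thus $\eta_i+e$ is a subgradient at $x_i$ for every unit vector $e$. Monotonicity of subgradients gives

$$(\eta_i-\eta_j)\cdot e_{ij}\ge2.$$

Let $O_i$ be the open $s$-neighborhood of the cell $\{h_i=\max_jh_j\}$. For $y\in O_i$ and $y'\in O_j$ we have $(y-y')\cdot e_{ij}>-2s$. Hence the sets $O_i+s\eta_i$ are disjoint. Every $z$ lies in some $O_i$, and in two of them if $w(z)<s$. With $X=s\max_i|\eta_i\cdot Z|+s^2\max_i|\eta_i|^2/2$, we obtain

$$1\ge\sum_i\gamma(O_i+s\eta_i)\ge E\big[(1+\mathbf 1_{w(Z)<s})e^{-X}\big]\ge1+P[w(Z)<s]-2EX.$$

We may assume $sLR/\delta\le2$, and then $EX\le CsL\sqrt\ell R/\delta$. Replacing $s$ by $2s$ handles the event $w(Z)\le s$. □

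### 4.3 Limits to Cancellation

Let $*=*(Z)$, $y_j=\lambda(x_j-x_*)$ and $c_j=\operatorname{sign}(\alpha_j)e^{h_j(Z)-h_*(Z)}$. The derivative of $f(z(\theta))$ is a nonvanishing function times the entire function

$$G(\theta)=\sum_jc_j\;z'(\theta)\cdot(x_j-z(\theta))\;e^{y_j\cdot(z(\theta)-Z)}.\tag{8}$$

The bias has disappeared. Let $M$ be the maximum modulus of $G$, as in eq. 6.

**Lemma 4.2.** *There are absolute constants $C_0\ge1$ and $C_1\ge600$ with the following property. Put $s=C_1L\ell/(\lambda\delta)$. Fix $Z$ with $Q^{-7}\le|Z-x_j|\le2Q^2$ for all $j$, and fix $a$ with $\max(\delta,J_s(Z))\le a\le2R$. Let $k=\lceil C_0L\ell a/\delta\rceil$ and $r=\lambda a$. Then there is $X=X(V)\ge0$ with $\|X\|_{L^2}\le Ck\ell$ such that, for all $\rho>0$,*

$$\log M(\rho)\ge-X-Ck\log^+\frac1{r\rho}.$$

*Proof.* Let $H_m$ be the homogeneous part of degree $m$ of

$$H(v)=\sum_jc_j\;v\cdot(x_j-Z-v)\;e^{y_j\cdot v}.$$

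Both $z(\theta)-Z$ and $\theta z'(\theta)$ equal $\theta V$ plus terms whose degree in $\theta$ exceeds their degree in $V$. So the coefficient of $\theta^{m-1}$ in $G$ is a polynomial in $V$ of degree at most $m$, with degree-$m$ part $H_m$. By eq. 5 and Cauchy's inequality, and since $k\le Q^C$, it suffices to find $1\le m\le Ck$ with

$$\|H_m\|_F\ge Q^{-Ck}r^{m-1}.\tag{9}$$

Put $\xi_j=y_j/r$. For every polynomial $p$,

$$p(\nabla/r)H(0)=\sum_jc_j\left[\frac{(x_j-Z)\cdot\nabla p(\xi_j)}r-\frac{\Delta p(\xi_j)}{r^2}\right].\tag{10}$$

As in the power sum method of Turán (1984), we choose $p$ to isolate one term. Let $\beta=\delta/a$, let $T_k$ be the Chebyshev polynomial, and define

$$T(t)=\frac{T_k(1+\beta^2-t)}{T_k(1+\beta^2)},\qquad\Pi(t)=\prod_{0<|\xi_j|\le\beta}\Big(1-\frac t{|\xi_j|^2}\Big),$$

$$p(y)=\big((x_*-Z)\cdot y-|y|^2\big)\,T(|y|^2)^3\,\Pi(|y|^2)^3.$$

We have $T(0)=1$, $|T|\le1$ on $[0,1]$, and $|T|\le2^{1-k\beta}$ on $[\beta^2,1]$. The absolute values of the coefficients of $T$ sum to at most $C^k$. The polynomial $\Pi$ has degree less than $L$, and the corresponding sum is at most $Q^{CL}$. There are four kinds of terms in eq. 10.

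- The term $j=*$ equals $\pm(|x_*-Z|^2/r+2d/r^2)$.
- If $0<|\xi_j|\le\beta$, then $p$ vanishes to third order at $\xi_j$, and the term is zero.
- If $\beta<|\xi_j|\le1$, every term of $\nabla p$ and $\Delta p$ retains a factor $T$. Markov's inequality for $T'$ and $T''$ gives $|\nabla p(\xi_j)|+|\Delta p(\xi_j)|\le k^4Q^{CL}2^{-C_0L\ell}$, with $C$ independent of $C_0$. Since $k\le3C_0Q^4$, this is at most $Q^{-20}$ for $C_0$ large. Also $|c_j|\le1$.
- If $|\xi_j|>1$, then $w_j(Z)>s$, so $|c_j|\le\exp(-C_1k|\xi_j|/(2C_0))$. The coefficient bounds give $|\nabla p(\xi_j)|+|\Delta p(\xi_j)|\le e^{Ck|\xi_j|}$. The product of these two bounds is at most $Q^{-20}$ for $C_1$ large.

The terms $j\neq*$ thus total at most $2Q^{-17}/r+Q^{-19}/r^2$, and eq. 10 has modulus at least $Q^{-15}/r$.

Its left side equals $\sum_{1\le m\le Ck}r^{-m}\langle p_m,H_m\rangle_F$. The coefficient bounds and $d,k\le Q^C$ give $\|p_m\|_F\le Q^{Ck}$. The Cauchy–Schwarz inequality now yields eq. 9. □

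### 4.4 Counting the Crossings

**Proposition 4.3.** *Under (H), every $f\in\mathcal G(D)$ satisfies $\mathrm{cr}(f)\le CL^2\ell^4R/\delta$.*

*Proof.* Let $\mathcal E$ be the event that, for all real $\theta$, all $i$ and all $j\ne i$,

$$|z(\theta)|\le Q^2,\qquad|z(\theta)\cdot e_{ij}|\le4\sqrt\ell,\qquad|z(\theta)-x_i|\ge Q^{-7}.$$

It is invariant under shifts of $\theta$, and $P(\mathcal E^c)\le CQ^{-4}$. For the first two conditions this follows from Gaussian tail bounds. For the third, an ellipse of speed at most $Q^2$ that comes within $\epsilon$ of $x_i$ spends time at least $\epsilon Q^{-2}$ within $2\epsilon$ of it. The expected time spent there is at most $C\epsilon^2$, so this happens with probability at most $C\epsilon Q^2$ for each $i$.

By eq. 7, $\mathcal E^c$ contributes at most $C$ to $\mathrm{cr}(f)$. By Rolle's theorem, it remains to count the zeros of $G$ in one period, on $\mathcal E$.

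*Wide kernels: $\lambda\delta\le1$.* Apply Lemma 4.2 with $a=2R$, so that $r\le2R/\delta$. Let $\tau=\pi+\frac15\log^+(1/r)$. On $\mathcal E$, eq. 8 gives

$$\log M(5\tau)\le C\ell+10\tau+4\sqrt\ell\,re^{5\tau}\le C(k+\tau).$$

By eq. 6 there are at most $C(X+k\tau)$ zeros in $[-\tau,\tau]$. This interval contains at least $\tau/(2\pi)$ whole periods. The expected number of zeros per period is therefore at most $Ck\ell\le CL\ell^2R/\delta$.

*Narrow kernels: $\rho_0:=1/(\lambda\delta)<1$.* We use the variable radius

$$\rho(z)=\min\Big\{1,\ \max\Big\{\rho_0,\ \frac{w(z)}{1200\sqrt\ell}\Big\}\Big\}.$$

Write $\rho=\rho(Z)$, and let $\nu$ be the number of zeros of $G$ in $[-\rho,\rho]$.

Since $w=\max_i\min_{j\ne i}(h_i-h_j)/(\lambda|x_i-x_j|)$, the function $\rho(z(\theta))$ is $\frac12$-Lipschitz on $\mathcal E$. Consider a zero $\theta_0$ and any $\theta$ within $\frac12\rho(z(\theta_0))$ of it. Then $|\theta-\theta_0|\le\rho(z(\theta))\le\frac54\rho(z(\theta_0))$. Integrating over $\theta$ and using stationarity, we find that the expected number of zeros per period on $\mathcal E$ is at most

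$$C\,E[\nu\mathbf 1_{\mathcal E}/\rho].\tag{11}$$

Apply Lemma 4.2 with $a=\max(\delta,J_s(Z))$, so that $r\rho\ge1$. On $\mathcal E$, for complex $|\theta|\le5\rho$, the $j$-th term of eq. 8 has modulus at most

$$Q^C\exp\big(\lambda|x_j-x_*|\,(600\sqrt\ell\,\rho-w_j(Z))\big),\tag{12}$$

where the exponent is zero for $j=*$. If $\rho>\rho_0$, the exponent is at most $-\lambda\rho/Q$ for all $j\ne*$. If $\rho=\rho_0$, it is positive only when $w_j(Z)\le s$, and it is then at most $600\sqrt\ell\,a/\delta$. In both cases $\log M(5\rho)\le Ck$. Eq. 6 gives

$$E[\nu^2\mathbf 1_{\mathcal E}\mid Z]^{1/2}\le CL\ell^2\max\{1,J_s(Z)/\delta\}.\tag{13}$$

By Lemma 4.1, the event $J_s(Z)\ge\delta$ contributes to eq. 11 at most

$$\frac{CL\ell^2\,EJ_s(Z)}{\delta\rho_0}\le CL^2\ell^{7/2}R/\delta.$$

For the complementary event, we show that only $O(\ell)$ dyadic values of $\rho$ matter. Suppose that $\mathcal E$ holds, $\rho>\rho_0$ and $\nu>0$. By eq. 12, at some real $|\theta|\le\rho$,

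$$|z'(\theta)\cdot(x_*-z(\theta))|\le Q^Ce^{-\lambda\rho/Q}\le Q^{C+2}\rho_0/\rho.$$

The left side is $Q^C$-Lipschitz in $\theta$, so $|V\cdot(x_*-Z)|\le Q^C(\rho+\rho_0/\rho)$. Since $|x_*-Z|\ge Q^{-7}$,

$$P[\nu>0,\ \mathcal E\mid Z]\le\min\{1,\,Q^C(\rho+\rho_0/\rho)\}.$$

This also holds trivially when $\rho=\rho_0$. For $t\ge\rho_0$, Lemma 4.1 gives $P[\rho\le t]\le CtL\ell R/\delta$. By eq. 13 and the Cauchy–Schwarz inequality, the event $J_s(Z)<\delta$ contributes at most

$$CL\ell^2\sum_{\substack{t=2^j\rho_0<2\\ j\ge0}}\frac{P[\rho\le t]}t\,\min\{1,\,Q^C(t+\rho_0/t)\}^{1/2}\le CL^2\ell^4R/\delta.\qquad\square$$

**Theorem 4.4.** *Under eq. 3,*

$$\tfrac23\,n^{1/d}\le E\sup_{f\in\mathcal G(D)}\mathrm{cr}(f)\le C_A\,n^{1/d}\log^7n.$$

*Proof.* Bounding the Gaussian density by its maximum shows that

$$\mu(\text{a ball of radius }t)\le\big(At\sqrt{e/d}\big)^d.\tag{14}$$

Choose

$$\delta=\frac{\sqrt d\,n^{-1/d}}{4A},\qquad R=C_A\big(\sqrt d+\sqrt{\log n}\big),\qquad L=\lceil C\log n\rceil,\qquad Q=C_An^3.$$

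A ball of radius $2\delta$ has mass at most $1/n$. So the probability that some center has $L$ others within $2\delta$ is at most $n/L!\le n^{-4}$. Eq. 14 gives the separation $1/Q$, and Gaussian concentration with eq. 3 gives $|x_i|\le R$, each except with probability $n^{-4}$. Thus (H) holds except with probability $3n^{-4}$, and $R/\delta\le C_An^{1/d}\sqrt{\log n}$. Proposition 4.3 and eq. 7 prove the upper bound.

For the lower bound we use the flat limit (Driscoll and Fornberg, 2002). Suppose $m=\lfloor n^{1/d}\rfloor-1\ge1$. Then $\binom{m+d}d\le n$, so almost surely the moments $\sum_ic_ix_i^\beta$, $|\beta|\le m$, can be prescribed freely. Let $p$ be a product of $m$ pairwise nonproportional linear forms. We can choose the $c_i$ so that

$$\lambda^{-m}\sum_ic_ie^{\lambda x_i\cdot z}\longrightarrow p(z)\qquad(\lambda\to0).$$

The left side has the sign of a member of $\mathcal G(D)$, and $p$ changes sign $2m$ times on almost every ellipse. Fatou's lemma gives $\sup\mathrm{cr}\ge2m$. Two centers always give a hyperplane through the origin, for which $\mathrm{cr}=2$. Finally, $2\max(1,m)\ge\frac23n^{1/d}$. □

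**Remark 4.5.** Proposition 8.1 of BDL, according to which wide kernels give linear or quadratic surfaces, treats the coefficients as fixed while $\sigma$ grows. The flat limit shows that degree about $n^{1/d}$ is reached when they may depend on $\sigma$. By Theorem 4.4, no choice of parameters produces substantially more area than this.

## 5 When the Kernel Is Not Gaussian

For $f\in\mathcal R(D)$, infinitely many widths may be present at once, and eq. 7 is no longer available. We instead show that most short arcs contain few zeros.

Let $d\ge3$, and let $B\ge C_A(n^{1/d}\log n)^{12}$ with $C_A$ large. Put

$$k=\lceil B^5\rceil,\qquad K=4k+2,\qquad\Lambda=B^{20},\qquad\rho=B^{-60}.$$

After rescaling the measures $\nu_i$, a nonconstant $f\in\mathcal R(D)$ takes the form

$$f=b+\sum_i\varepsilon_i\int_{(0,\infty)}e^{-\lambda q_i}\,d\nu_i(\lambda),\qquad q_i(z)=\frac{|z-x_i|^2}{2\sqrt d},\qquad\varepsilon_i=\pm1.$$

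We measure its wide and narrow parts by

$$S=\sum_i\int_{\lambda\le\Lambda}\lambda^ke^{-\lambda q_i}\,d\nu_i,\qquad U_i=\int_{\lambda>\Lambda}\lambda^Ke^{-\lambda q_i}\,d\nu_i.$$

These functions are smooth away from the centers. The **arc** is $z(2\arctan s)$ for $0\le s\le\rho$. Along it we write $q_i(s)$, $S(s)$, $U_i(s)$, and

$$F(s)=(1+s^2)^{2k}f(z(2\arctan s)).$$

We say that a statement holds **typically** if, given $D$, its probability of failure is bounded by a quantity that does not depend on $f$ and whose expectation over $D$ is at most $CB^{-1/2}$.

Let $\Pi_i(z)$ be an affine two-dimensional plane through $z$ and $x_i$, chosen measurably from these two points. The following properties hold typically.

**(P1)** All $|x_i|$ and $|z(\theta)|$ are at most $B\sqrt d/2$. The nonconstant Fourier coefficients of each $q_i(z(\theta))$ have modulus at most $B$.

**(P2)** At both endpoints $z$ of the arc, $\operatorname{dist}(x_j,\Pi_i(z))\ge\sqrt d/B$ for all $i\ne j$.

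Indeed, the coefficients in (P1) are bounded multiples of $(|Z|^2-|V|^2)/\sqrt d$, $Z\cdot V/\sqrt d$, $Z\cdot x_i/\sqrt d$ and $V\cdot x_i/\sqrt d$. Gaussian tail bounds and eq. 3 make these at most $C_A\log(nB)\le B$, and give the norm bounds, except with probability $1/B$. By the estimate of eq. 14 in the $d-2$ directions normal to the plane, (P2) fails with probability at most

$$2n^2A^d(3/B)^{d-2}\le2\big(3A^3n^{6/d}/B\big)^{d-2}\le2B^{-1/2}.$$

Under (P1), $|q_i'(s)|+|q_i''(s)|\le CB$ for complex $|s|\le\frac12$. In particular, $S(0)/2\le S(s)\le2S(0)$ along the arc.

**Lemma 5.1.** *Typically, $|F^{(k)}|\ge B^{-9k}S(0)$ at both endpoints of the arc.*

*Proof.* Condition on an endpoint $z$ that satisfies (P2) and has all $|z-x_j|\le B\sqrt d$. Let $p(v)=(v\cdot\nabla)^kf(z)$. Put $m_j=\int\lambda^ke^{-\lambda q_j(z)}d\nu_j$, and choose $i$ to maximize $m_i|\nabla q_i(z)|^k$.

Let $\zeta=e+\sqrt{-1}\,e'$, where $e,e'$ are orthonormal and parallel to $\Pi_i(z)$. Since $\zeta\cdot\zeta=0$, each $q_j$ is affine in the direction $\zeta$. Therefore

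$$p(\zeta)=\sum_j\varepsilon_jm_j\,(-\zeta\cdot\nabla q_j)^k.$$

Here $|\zeta\cdot\nabla q_i|=|\nabla q_i|$. For $j\ne i$, (P2) gives $|\zeta\cdot\nabla q_j|\le(1-B^{-4})^{1/2}|\nabla q_j|$. It also gives $|\nabla q_j|\ge1/B$ for all $j$. Since $ne^{-B/2}\le\frac12$, we get $|p(\zeta)|\ge B^{-k}S(z)/(2n)$. As $|p(\zeta)|\le2^{k/2}\|p\|_F$, it follows that $\|p\|_F\ge B^{-2k}S(z)$.

Given $z$, the velocity $dz/d\theta$ has law $\gamma$. The value $F^{(k)}$ is a polynomial of degree at most $k$ in this velocity, and its degree-$k$ part is $2^k(1+s^2)^kp$. Apply eq. 5 with $\epsilon=B^{-6}$. □

**Lemma 5.2.** *Suppose the $U_j$ are not all zero. Typically there is an index $i$ such that, along the whole arc, $|q_i'(s)|\ge B^{-3}$ and $U_j\le B^{-12K}U_i$ for all $j\ne i$.*

*Proof.* Consider only indices with $U_i\not\equiv0$. Let

$$p_i=\frac{U_i^{1/B^6}}{\sum_jU_j^{1/B^6}},\qquad\eta_i(z)=\frac{x_i-z}{|x_i-z|}.$$

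Then $B^{-6}\nabla\log U_i=\kappa_i\eta_i$ with $\kappa_i\ge B^{14}|x_i-z|/\sqrt d$. Differentiating gives

$$\operatorname{div}\sum_ip_i\eta_i=\sum_{i<j}p_ip_j(\kappa_i+\kappa_j)(1-\eta_i\cdot\eta_j)-\sum_i\frac{(d-1)p_i}{|x_i-z|}.$$

The field is bounded, the first sum on the right is nonnegative, and the second is integrable. So we may integrate by parts against $\gamma$, removing small balls around the centers and passing to the limit. For fixed $D$ this gives

$$E\sum_{i<j}p_ip_j(\kappa_i+\kappa_j)(1-\eta_i\cdot\eta_j)\le Y(D):=E_Z\max_{i\le n}\frac{\big|d-1+Z\cdot x_i-|Z|^2\big|}{|x_i-Z|}.\tag{15}$$

Over both $D$ and $Z$, the largest numerator has second moment at most $C_Ad\log^2n$. By eq. 14 and $d\ge3$, we have $E\max_i|x_i-Z|^{-2}\le C_An^{2/d}/d$. Hence $EY(D)\le B$.

Let $\Omega$ be the set of $z$ at which all $|x_i-z|\ge\sqrt d/(2B)$ and $1-\eta_i\cdot\eta_j\ge B^{-5}$ for all $i\neq j$. Under (P1) and (P2), the arc lies in $\Omega$. Put

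$$\Psi=\sum_{i<j}p_ip_j(\kappa_i+\kappa_j)=\sum_ip_i(1-p_i)\kappa_i.$$

Eq. 15 gives $E[\Psi\mathbf 1_\Omega]\le B^5Y(D)$. On $\Omega$, the inequality $\max_ip_i\le0.9$ forces $\Psi\ge B^{13}/20$. So typically some $p_i(Z)>0.9$.

Along the ellipse, with $z'=dz/d\theta$,

$$\sum_j\Big|\frac{dp_j}{d\theta}\Big|\le2\sum_{j<l}p_jp_l\big(\kappa_j|\eta_j\cdot z'|+\kappa_l|\eta_l\cdot z'|\big).$$

Given $z(\theta)$, the right side has expectation at most $2\Psi$. The expected variation of the $p_j$ on the part of the arc in $\Omega$ is thus at most $4\rho B^5Y(D)$. Hence typically $p_i\ge3/4$ on the whole arc, which gives $U_j/U_i\le3^{-B^6}\le B^{-12K}$.

Finally, $i$ is determined by $Z$, and $q_i'(0)=2V\cdot\nabla q_i(Z)$. For $Z\in\Omega$, its modulus is at least $B^{-2}$ except with probability $C/B$. The bound on $q_i''$ then gives $|q_i'|\ge B^{-3}$ on the arc. □

**Lemma 5.3.** *Assume (P1), and let $g(s)=(1+s^2)^{2k}e^{-\lambda q(s)}$, where $q$ is one of the $q_j$. At each $s_0\in[0,\rho]$:*

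1. *if $\lambda\le\Lambda$, then $|g^{(K)}|\le B^{30K}\lambda^ke^{-\lambda q}$;*
2. *if $\lambda>\Lambda$, then $|g^{(K)}|\le B^{7K}\lambda^Ke^{-\lambda q}$;*
3. *if $\lambda>\Lambda$ and $|q'(s_0)|\ge B^{-3}$, then $g^{(K)}\ge\frac12B^{-3K}\lambda^Ke^{-\lambda q}$.*

*Proof.* For $j\le k$, the function $(1+s^2)^{2k}(q(s)-q(s_0))^j$ is a polynomial of degree at most $4k<K$. We may therefore remove the first $k$ terms of the exponential series of $e^{-\lambda(q(s)-q(s_0))}$ without changing $g^{(K)}$. If $\lambda\le\Lambda$, the remainder is at most $3(\lambda/\Lambda)^k$ on the disc of radius $1/(CB\Lambda)$ around $s_0$. Cauchy's inequality gives claim 1. Cauchy's inequality for $g$ itself, with radius $1/(CB\lambda)$, gives claim 2.

For claim 3, put $u=\lambda q'(s_0)$ and write $g(s_0+t)=g(s_0)e^{-ut}\psi(t)$. Then $\psi(0)=1$, and $|\psi(t)|\le C$ for $|t|\le t_0:=(B\lambda)^{-1/2}$. Leibniz's rule and Cauchy's inequality give

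$$\left|\frac{g^{(K)}(s_0)}{g(s_0)(-u)^K}-1\right|\le C\sum_{j\ge1}\Big(\frac K{|u|t_0}\Big)^j\le CB^{-3/2}.$$

Since $K$ is even, the claim follows. □

**Theorem 5.4.** *There is an absolute constant $c>0$ such that, under eq. 3, for $d\ge3$ and $0<\theta\le1$,*

$$E\sup_{f\in\mathcal R(D)}\mathrm{NS}_\theta(f)\le C_A\,\theta^c\,n^{1/d}\log n.$$

*Proof.* We first show that typically $F$ has at most $2K$ zeros on the arc. Let $i$ be given by Lemma 5.2, or take $U_i=0$ if there is no narrow part. By Lemma 5.3, the terms with $\lambda\le\Lambda$ contribute at most $2B^{30K}S(0)$ in modulus to $F^{(K)}$. The sum of the others has modulus between $\frac14B^{-3K}U_i$ and $2B^{7K}U_i$.

Since $q_i'$ has constant sign, $U_i$ is monotone on the arc. So the sets

$$I_1=\{s:U_i(s)\le B^{34K}S(0)\},\qquad I_2=[0,\rho]\setminus I_1$$

are intervals, and each contains an endpoint of the arc unless it is empty. On $I_2$ we have $F^{(K)}\ne0$, so $F$ has at most $K$ zeros there.

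If $I_1$ is nonempty, then $S(0)>0$ because $f$ is nonconstant, and $|F^{(K)}|\le B^{42K}S(0)$ on $I_1$. We use a classical argument of de la Vallée Poussin. If $F$ had $K$ zeros in $I_1$, each derivative of order less than $K$ would vanish somewhere in $I_1$. Integrating $K-k$ times would give

$$\max_{I_1}|F^{(k)}|\le\rho^{K-k}B^{42K}S(0)<B^{-9k}S(0),$$

contrary to Lemma 5.1. This proves the bound of $2K$ zeros.

The arc covers the angles $[0,\rho]$. For $\theta\le\rho/2$, choose $\theta_0$ uniformly in $[0,\rho/2]$. A given zero falls in $[\theta_0,\theta_0+\theta]$ with probability at most $2\theta/\rho$. By stationarity,

$$E\sup_f\mathrm{NS}_\theta(f)\le CB^{-1/2}+4K\theta/\rho.$$

If $B=\theta^{-1/66}$ is at least $C_A(n^{1/d}\log n)^{12}$, the right side is at most $C\theta^{1/132}$. Otherwise $C_A\theta^{1/792}n^{1/d}\log n\ge1$ and the claim is trivial. So $c=1/800$ works; we have not tried to optimize it. □

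## 6 The Curse of Dimensionality for Every Target

Let $(X,Y)$ have any joint distribution with $X\sim\mu$ and $Y\in\{-1,1\}$, and let $\mathrm{err}(f)=P[\operatorname{sign}f(X)\ne Y]$. We bound the infimum of the error over all machines on $D$. The bounds therefore apply to every way of choosing coefficients and kernels, even with full knowledge of the distribution.

In the first two corollaries, $\mu$ has a bounded density on $[0,1]^d$, and $C'$ depends only on $d$ and that bound. Divide the cube into $N$ equal subcubes. Let $\beta_N$ be the least error of a classifier that is constant on each of them.

**Corollary 6.1.** *We have*

$$E\inf_{f\in\mathcal G(D)}\mathrm{err}(f)\ge\beta_N-C'(n/N)^{1/d}\log^7n,$$

*and, for $d\ge3$,*

$$E\inf_{f\in\mathcal R(D)}\mathrm{err}(f)\ge\beta_N-C'(n/N^c)^{1/d}\log n.$$

*Proof.* Let $\theta=N^{-1/d}$. At pairs of points in the same cell, the density of $(Z,z(\theta))$ is at least $N/C'$. If the two signs of $f$ occupy volumes $v_+$ and $v_-$ of a cell, then $\min(v_+,v_-)\le2Nv_+v_-$. Replacing $\operatorname{sign}f$ by its majority value in each cell therefore changes it on a set of $\mu$-measure at most $C'\mathrm{NS}_\theta(f)$. Apply eq. 4 and Theorems 4.4 and 5.4. □

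This is our form of Conjecture 8.2 of BDL. Suppose no classifier made of one simple piece per cell has error below $2\epsilon$, where "simple" is any property that constants have. Then a Gaussian machine reaches expected error $\epsilon$ only if

$$n\log^{7d}n\ge(\epsilon/C')^dN.$$

**Corollary 6.2.** *For $0<\epsilon<1$, there is a grid depending only on $n$, $\epsilon$ and $C'$ such that the histogram rule trained on $n'=\lceil C'\epsilon^{-d-2}n\log^{7d}n\rceil$ examples has expected error at most $E\inf_{f\in\mathcal G(D)}\mathrm{err}(f)+\epsilon$.*

*Proof.* Choose $N$ of order $\epsilon^{-d}n\log^{7d}n$, so that the loss in Corollary 6.1 is at most $\epsilon/2$. On a cell $I$, the histogram predicts the sign of the empirical mean $\hat g_I$ of $Y\mathbf 1_I(X)$. Its error exceeds $\beta_N$ by at most $\sum_I|\hat g_I-E\hat g_I|$. The expectation of this sum is at most $\sum_I\sqrt{\mu(I)/n'}\le\sqrt{N/n'}\le\epsilon/2$. □

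The next statement is uniform in the dimension.

**Corollary 6.3.** *Let $\mu=\gamma$ and $0<\theta\le1$. Let $\beta(\theta)$ be the Bayes error for predicting $Y$ from $X\cos\theta+V\sin\theta$, with $V\sim\gamma$ independent of $(X,Y)$. Then*

$$E\inf_{f\in\mathcal G(D)}\mathrm{err}(f)\ge\beta(\theta)-C\theta\,n^{1/d}\log^7n.$$

*For $d\ge3$ the same holds for $\mathcal R(D)$, with $C\theta^cn^{1/d}\log n$ as the last term.*

*Proof.* Applying $f$ to the noisy input gives error at most $\mathrm{err}(f)+\mathrm{NS}_\theta(f)$. □

**Example 6.4.** Let $\mu=\gamma$ and $Y=\operatorname{sign}\sin(mX_1)$, where $X_1$ is the first coordinate. Given the noisy input, $X_1$ is Gaussian with standard deviation $\sin\theta$. The Fourier series of the square wave gives $\beta(\theta)\ge\frac12-Ce^{-(m\sin\theta)^2/2}$. Take $\theta=C_\epsilon/m$. Then expected error at most $\frac12-\epsilon$ requires

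$$n^{1/d}\log^7n\ge c_\epsilon m\quad\text{for }\mathcal G(D),\qquad n^{1/d}\log n\ge c_\epsilon m^c\quad\text{for }\mathcal R(D),\ d\ge3,$$

where $c_\epsilon>0$ depends only on $\epsilon$. In fixed dimension a Gaussian machine thus needs $m^d/\mathrm{polylog}\,m$ examples, where counting zeros on a line gives only order $m$. When $m$ is a sufficiently large power of $d$, both classes need $e^{\Omega(d)}$ examples.

Yet $O(m\sqrt{\log(1/\epsilon)})$ narrow Gaussians, placed on the first axis in the middle of each central stripe, reach error $\epsilon$. BDL found this gap between free centers and centers at the data for exact parity. Here it persists for any fixed advantage over guessing.

## 7 Conclusion

The positions of the training examples limit how much a local kernel machine can vary, whatever its coefficients. For the Gaussian kernel the limit is, up to logarithms, that of a grid with one cell per example. Cancellation can help to locate a simple boundary very accurately, and our bounds allow for this through their dependence on $\epsilon$. It cannot supply the many variations of a periodic target.

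Three questions remain. We do not know whether the logarithms in Theorem 4.4 can be removed in fixed dimension. For general radial kernels we obtain $N^c$ examples rather than $N$, and the best exponent for a single kernel such as the Laplace kernel is open. Finally, we have assumed a density on $\mathbb R^d$. A version for manifolds will need further hypotheses, since points $(x,g(x))$ labeled by the sign of $g$ are linearly separable however much $g$ oscillates.
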